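# Sharp Asymptotics for the Size of Markov Equivalence Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of directed acyclic graphs (DAGs) that share the conditional independences of a given DAG measures how much causal structure stays hidden without experiments. For a random DAG on $n$ vertices with edge parameter $p$, Jahn, Eberhardt and Schulman proved that this number has expectation at least $2^{\Omega(p^{-1}/\log^2 p^{-1})}$ when $6/n\le p=o(1/\log n)$. We show that the expectation has exact order $\exp(\alpha p^{-1}+\beta p^{-1/3})$ for all $1.3/n\le p\le 1/2$, with explicit constants $\alpha\approx0.1461$ and $\beta\approx0.4924$. When $p\to0$, we determine it up to a factor $1+o(1)$. We also obtain asymptotic formulas for all real moments, as well as a central limit theorem and a large deviation principle for the logarithm of the class size.

## 1 Introduction

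Conditional independences identify a causal DAG $G$ only up to its *Markov equivalence class* $\mathrm{MEC}(G)$. The size of this class counts the causal explanations that such information cannot tell apart. It also indicates how much a search algorithm can save by moving between classes instead of graphs.

Enumeration suggested that the classes are usually small [Gillispie and Perlman, 2002]. Schmid and Sly [2022] confirmed this for uniformly random DAGs, where every moment of the class size is bounded. Katz et al. [2019] studied randomly ordered graphs of constant density, and Engel and Schmid [2026] studied preferential attachment graphs.

The work closest to ours is that of Jahn, Eberhardt and Schulman [2025]. They consider the distribution $D(n,p)$, in which directed edges appear independently with probability $p$ and the graph is conditioned to be acyclic. Their main theorem states that, for $6/n\le p=o(1/\log n)$,
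$$|\mathrm{MEC}(G)|\ \ge\ 2^{\Omega\left(p^{-1}/\log^2(p^{-1})\right)}$$
with high probability, and hence in expectation. The proof finds many disjoint reversible edges next to the sources.

We replace this bound by an asymptotic formula. As their argument suggests, the ambiguity is concentrated near the sources. There we isolate a subgraph, the *core*, which is nearly a forest and whose distribution can be written down exactly. The rest of the graph multiplies the class size by a power of two whose exponent is asymptotically Poisson.

### 1.1 Our Results

All logarithms are natural. For real $s$ and $0\le z<1/e$, let
$$T_s(z)=\sum_{k\ge1}k^{k-1+s}\frac{z^k}{k!},\qquad \Lambda(s)=\min_{0<t<1}\Big\{T_s(te^{-t})-t+\tfrac12(1+\log t)^2\Big\}.$$
The minimizer $t_s$ is unique (Lemma 5). Put $\kappa_s=-1-\log t_s$. Define $\zeta\approx1.8558$ so that $-2^{1/3}\zeta$ is the largest zero of the Airy function.

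For $s=1$, the minimizer $t_1\approx0.28214$ solves $1-t+t/(1-t)^2=\log(1/t)$, and $\kappa_1\approx0.2654$. We set
$$\alpha=\Lambda(1)=\frac{t_1^2}{1-t_1}+\frac{\kappa_1^2}{2}\approx0.1461,\qquad \beta=\zeta\kappa_1\approx0.4924 .$$

**Theorem 1.** *Let $1.3/n\le p\le1/2$ and $G\sim D(n,p)$.*

*(a) With absolute implied constants,*
$$\mathbb E\,|\mathrm{MEC}(G)|=\Theta\big(\exp(\alpha p^{-1}+\beta p^{-1/3})\big).$$

*(b) If $p\to0$, then, with $c_1\approx0.968$,*
$$\mathbb E\,|\mathrm{MEC}(G)|=(c_1+o(1))\exp\big(\alpha p^{-1}+\beta p^{-1/3}-\tfrac12e^{-2np}\big).$$

Part (b) is a special case of a formula for all real moments.

**Theorem 2.** *Let $G\sim D(n,p)$ with $p\to0$. Let $s=s(n)\to s_*\in\mathbb R$, and suppose $\liminf np>\max(1,1+\kappa_{s_*})$. Then*
$$\mathbb E\,|\mathrm{MEC}(G)|^s=(c_{s_*}+o(1))\exp\Big(\frac{\Lambda(s)}{p}+\frac{\zeta\kappa_s}{p^{1/3}}-\frac{2^s-1}{2}e^{-2np}\Big),$$
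*where $c_s>0$ is given explicitly in (4). If instead $np\to\lambda$ with $1<\lambda<1+\kappa_{s_*}$, the left side is of smaller order than the right side.*

These moments also describe the distribution of the class size. With $b_k=k^{k-1}e^{-(1+1/e)k}/k!$, let
$$\gamma=\sum_k b_k\log k\approx0.110,\qquad \sigma^2=\sum_kb_k\log^2k-\Big((1-\tfrac1e)\sum_kb_k\,k\log k\Big)^2\approx0.066 .$$

**Theorem 3.** *Let $G\sim D(n,p)$ with $p\to0$.*

*(a) If $\liminf np>1$, then $\sqrt p\,\big(\log|\mathrm{MEC}(G)|-\gamma/p\big)$ converges in distribution to $N(0,\sigma^2)$.*

*(b) If $np\to\infty$, then $p\log|\mathrm{MEC}(G)|$ satisfies a large deviation principle with speed $1/p$ and rate function $x\mapsto\sup_s(sx-\Lambda(s))$.*

Since $\alpha>\gamma$, the expected class size is exponentially larger than the typical one.

Section 2 collects known results and introduces the core. Section 3 derives Theorem 2 from two propositions, which are proved in the appendices. Section 4 deduces Theorems 1 and 3, and Section 5 discusses open questions.

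## 2 Preliminaries

### 2.1 Random DAGs and Generating Functions

Write $q=1-p$ and $w=p/q$. We denote the number of edges of $G$ by $e(G)$ and the parents of $v$ by $\mathrm{Pa}(v)$. A *source* has no parents. Under $D(n,p)$, a DAG on $[n]$ has probability proportional to $w^{e(G)}$. The letter $C$ denotes constants that may change from line to line.

For $\theta\in[0,1]$, let
$$a_N(\theta)=\frac{q^{\binom N2}}{N!}\sum_{H}w^{e(H)}(1-\theta)^{\#\text{sources of }H},\qquad \phi(x)=\sum_{k\ge0}q^{\binom k2}\frac{(-x)^k}{k!},$$
where $H$ ranges over DAGs on $[N]$. Put $a_N=a_N(0)$, and note that $a_N(\theta)$ is non-increasing in $\theta$. We have [Gessel, 1996]
$$\sum_{N\ge0}a_N(\theta)x^N=\frac{\phi(\theta x)}{\phi(x)}.\tag{1}$$
Indeed, expanding over subsets of sources gives $a_N(\theta)=\sum_k q^{\binom k2}(-\theta)^ka_{N-k}/k!$, and the case $\theta=1$ identifies $\sum a_Nx^N$ as $1/\phi(x)$.

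**Lemma 4** ([Morris et al., 1972]; [Ralaivaosaona et al., 2020]; [Dovgal et al., 2024, Section 4]). *The zeros $\rho_1<\rho_2<\cdots$ of $\phi$ are positive and simple, and $\phi(x)=\prod_j(1-x/\rho_j)$. For fixed $j$ and $p\to0$,*
$$ew\rho_j=1+\zeta_jw^{2/3}-w/6+O(w^{4/3}),$$
*where $-2^{1/3}\zeta_j$ is the $j$-th largest zero of the Airy function.*

We write $\rho=\rho_1$ and
$$\delta=\log(ew\rho)=\zeta w^{2/3}-w/6+O(w^{4/3}).$$

The tree function $T=T_0$ satisfies $T(te^{-t})=t$ for $0\le t\le1$. Also $T_1=T/(1-T)$ and $T_2=T/(1-T)^3$, and $U=T-T^2/2$ satisfies $zU'(z)=T(z)$.

For $u>0$, let $t(u)\in(0,1)$ solve $\log t=-(1+u)(1-t)$, and put
$$y(u)=(1+u)t(u)=T\big((1+u)e^{-1-u}\big)<1,\qquad \kappa(u)=u-y(u)=-1-\log t(u).$$
The map $u\mapsto t(u)$ is a decreasing bijection onto $(0,1)$. Implicit differentiation gives
$$\frac{d}{du}\big(\log t(u)-t(u)\big)=-\frac{(1-t(u))^2}{1-y(u)}.\tag{2}$$

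**Lemma 5.** *The minimizer $t_s$ is unique and analytic in $s$. With $z_s=t_se^{-t_s}$ and $\mu_s=T_{s+1}(z_s)$, we have $t_s=t(\mu_s)$. Moreover $\Lambda''>0$, $\Lambda(0)=\kappa_0=0$, $\Lambda'(0)=\gamma$ and $\Lambda''(0)=\sigma^2$.*

*Proof.* Write $t=t(u)$ and $\ell=\log t-t$, and let $f(s,\ell)$ be the function being minimized. Then $f_\ell=T_{s+1}(e^\ell)-u$. As $\ell$ increases, the first term increases from $0$, while $u$ decreases from $\infty$ to $0$. This gives a unique minimizer, at which $u=\mu_s$.

The function $T_s(e^\ell)$ is a positive combination of the exponentials $e^{s\log k+\ell k}$, so its Hessian in $(s,\ell)$ is positive definite. By (2), so is the Hessian of $f$. The implicit function theorem gives analyticity, $\Lambda'=f_s$ and $\Lambda''=f_{ss}-f_{s\ell}^2/f_{\ell\ell}>0$.

For $s=0$ we have $f=\frac12(1+\log t)^2$. Hence $t_0=1/e$, and $f_{\ell\ell}=(1-1/e)^{-2}$ there. The stated values follow. ∎

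### 2.2 Markov Equivalence

A *v-structure* is an induced subgraph $a\to c\leftarrow b$. Two DAGs are Markov equivalent exactly when they have the same skeleton and v-structures [Verma and Pearl, 1991]. A DAG is *moral* if it has no v-structure, that is, if every parent set is a clique. The empty set counts as a clique.

An edge of $G$ is *non-essential* if some member of $\mathrm{MEC}(G)$ reverses it. The *chain components* of $G$ are the connected components of the spanning subgraph of non-essential edges.

**Lemma 6** ([Andersson et al., 1997]). *All vertices of a chain component $\Gamma$ have the same set $P_\Gamma$ of parents outside $\Gamma$. Each $G[\Gamma]$ is moral, and $|\mathrm{MEC}(G)|=\prod_\Gamma|\mathrm{MEC}(G[\Gamma])|$. Every vertex of a moral DAG is a source in some equivalent DAG.*

Let $B$ be a moral DAG. Each non-source $v$ has a last parent $\pi(v)$, the sink of the clique $\mathrm{Pa}(v)$. The set $X(v)=\mathrm{Pa}(v)\setminus\{\pi(v)\}$ is contained in $\mathrm{Pa}(\pi(v))$.

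The edges $\pi(v)\to v$ form a rooted forest $F$, and we say that $B$ *lies over* $F$. By induction, all parents of $v$ are ancestors of $v$ in $F$, so the trees of $F$ span the components of $B$. The *excess* of $B$ is $x(B)=e(B)-e(F)$. We call $B$ *plain* if each component has excess at most one.

**Lemma 7.** *Let $F$ be a rooted forest on $m$ vertices, with tree sizes $k_i$ and with $n_2(F)$ vertices of depth at least two. Put $M(F)=\prod_ik_i$.*

*(a) If $B$ lies over $F$, then $M(F)\le|\mathrm{MEC}(B)|\le2^{x(B)}M(F)$, with equality on the right if $B$ is plain.*

*(b) For $x\ge1$, at most $(2em/\sqrt x)^x$ moral DAGs of excess $x$ lie over $F$.*

*(c) Of these, $n_2(F)^x/x!+O_x(m^{x-2}\sum k_i^2)$ are plain and $O_x(m^{x-2}\sum k_i^2)$ are not.*

The proof is in Appendix A.

### 2.3 Core Decomposition of DAGs

**Definition 8.** Let $K$ be the set of vertices $v$ such that $v$ and all its ancestors have cliques as parent sets. The *core* of $G$ is the moral DAG $B=G[K]$. We put $R=|\mathrm{MEC}(G)|/|\mathrm{MEC}(B)|$.

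A *$p$-random subset* contains each element independently with probability $p$. Let $\theta_B$ be the probability that a $p$-random subset of $V(B)$ is a clique of $B$.

**Lemma 9.** *(a) The components of the core are the chain components with $P_\Gamma=\emptyset$. Hence $R=\prod_{\Gamma:\,P_\Gamma\ne\emptyset}|\mathrm{MEC}(G[\Gamma])|\ge1$.*

*(b) A given moral DAG $B$ on an $m$-element subset of $[n]$ is the core of $G\sim D(n,p)$ with probability*
$$\frac{(n-m)!}{n!}\,w^{e(B)}q^{\binom m2}\,\frac{a_{n-m}(\theta_B)}{a_n}.$$

*Proof.* (a) If $P_\Gamma=\emptyset$, then $\Gamma\subseteq K$ by Lemma 6. Conversely, no edge enters $K$, so replacing $B$ by an equivalent DAG keeps $G$ in its class. Making $v$ a source reverses all edges into $v$. Thus every edge of $B$ is non-essential, and every chain component that meets $K$ has $P_\Gamma=\emptyset$.

(b) Let $K=V(B)$ and $H=G-K$. The core is $B$ exactly when $G[K]=B$, no edge enters $K$, and no source of $H$ has a clique as its parent set. The possible edges from $K$ to a vertex of $H$ have total weight $q^{-m}$, or $q^{-m}(1-\theta_B)$ if that vertex is a source of $H$. Sum over $H$ and divide by the total weight $n!\,q^{-\binom n2}a_n$. ∎

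## 3 Moments for Sparse Random DAGs

By Lemma 9, a moment of $|\mathrm{MEC}(G)|$ is a sum of non-negative terms indexed by cores. Lemma 7 reduces this to a sum over forests. Two factors remain to be estimated. The first is the ratio in Lemma 9(b).

**Proposition 10.** *(a) We always have $a_{n-m}(\theta)\le\rho^ma_n$.*

*(b) Let $p\to0$ with $\liminf np>1$. Uniformly for $0\le m\le n$ and $\theta$ in a compact subset of $(0,1)$,*
$$\frac{a_{n-m}(\theta)}{a_n}=\iota\cdot\frac{\rho^m}{\sqrt{1-T(w\rho\theta)}}\exp\Big(-\Big(\frac1w+\frac12\Big)U(w\rho\theta)\Big)\quad\text{with }\iota=O(1).$$
*If $(n-m)p-1+T(\theta/e)$ stays above a positive constant, then $\iota\to1$. If it stays below a negative constant, then $\iota\to0$.*

The second is the contribution from outside the core. Conditioning on $B$ means conditioning on the core being $B$.

**Proposition 11.** *(a) For every $r$ there is $C_r$ such that $\mathbb E[R^r\mid B]\le C_r$ for all $n$, all $p\le1/2$ and all possible cores $B$.*

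*(b) Let $p\to0$ and $np\to\lambda\le\infty$. Let $B$ have $m$ vertices, where $mp\to\mu\in(0,\infty)$ and $\theta_B\to(1+\mu)e^{-\mu}$. If $\lambda>1+\kappa(\mu)$, then the conditional law of $\log_2R$ converges to the Poisson law with mean*
$$\nu=t(\mu)^2\big(\tfrac32-y(\mu)\big)-\tfrac12e^{-2\lambda}.\tag{3}$$

These are proved in Appendices A and B. For the rest of this section, $t,z,\mu,\kappa,y,\Lambda$ without arguments stand for $t_s,z_s,\mu_s,\kappa_s,y(\mu_s),\Lambda(s)$. In limits they are evaluated at $s_*$. Put
$$\eta_1=T_{s+1}(z)-T_s(z),\qquad \eta_2=T_{s+1}(z)-3T_s(z)+2T_{s-1}(z).$$
The constant in Theorem 2 is
$$c_s=\frac{\exp\Big(\frac{\kappa^2}4+\frac\kappa3-\Lambda-t\eta_1+2^s\eta_2+(2^s-1)\,t^2\big(\frac32-y\big)\Big)}{\sqrt{1-y+(1-t)^2\,T_{s+2}(z)}}.\tag{4}$$

*Proof of Theorem 2.* By passing to subsequences, we may assume $np\to\lambda\in(1,\infty]$.

**Step 1: a random forest.** We use a Boltzmann model [Duchon et al., 2004]. Give each rooted forest $F$ on $[m]$, for every $m\ge0$, the probability
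$$\Pr{}^*(F)=e^{-T_s(z)/w}\,\frac{z^m}{m!}\,w^{e(F)-m}M(F)^s.$$
By the exponential formula, $F$ consists of a Poisson number of independent trees, and this number has mean $T_s(z)/w$. Each tree has size $k$ with probability proportional to $k^{k-1+s}z^k/k!$, and is uniform given its size. All moments of the tree size are bounded, since $z$ stays away from $1/e$.

The root of a uniform rooted tree on $k$ vertices has mean degree $2(k-1)/k$. So such a tree has on average $k-3+2/k$ vertices of depth at least two. Write $u=mw$. The central limit theorem and the Chebyshev and Markov inequalities give the joint convergence in distribution
$$\frac{u-\mu}{\sqrt w}\to Z,\qquad we(F)\to\eta_1,\qquad wn_2(F)\to\eta_2,\qquad w^2\sum_ik_i^2\to0,\tag{5}$$
where $Z\sim N(0,T_{s+2}(z))$.

Lemma 9 gives the identity
$$\mathbb E\,|\mathrm{MEC}(G)|^s=e^{(\Lambda+\kappa\delta)/w}\;\mathbb E^*\Theta(F).\tag{6}$$
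Here $\Theta(F)=0$ for $m>n$, and otherwise
$$\Theta(F)=\sum_{B\text{ over }F}w^{x(B)}\Big(\frac{|\mathrm{MEC}(B)|}{M(F)}\Big)^{s}\,\mathbb E[R^s\mid B]\;A_m(\theta_B),$$
$$A_m(\theta)=e^{(T_s(z)-\Lambda-\kappa\delta)/w}\,(w/z)^m\,q^{\binom m2}\,\frac{a_{n-m}(\theta)}{a_n}.$$
Cores of probability zero contribute zero.

**Step 2: expanding $A_m$.** Define
$$\Psi(u)=T_s(z)-u\log z-u-u^2/2-U\big((1+u)e^{-1-u}\big).$$
Then $\Psi'(u)=\log t(u)-t(u)-\log z$. By (2) and Lemma 5, $\Psi$ is strictly concave, has its maximum at $\mu$, and satisfies $\Psi''(\mu)=-(1-t)^2/(1-y)$. Substituting $\log z=-1-\kappa-t$, $\mu t=y-t$ and $\kappa=\mu-y$ gives
$$\Psi(\mu)=T_s(z)-t+\kappa^2/2=\Lambda .$$

Let $u$ lie in a compact subset of $(0,\infty)$, and let $\theta=q^m(1+u+bw)$ with $b$ bounded. From $-\log q=w-w^2/2+O(w^3)$ we get
$$\tbinom m2\log q=-\frac{u^2}{2w}+\frac{u^2}4+\frac u2+O(w),$$
$$\log(w\rho\theta)=\log\big((1+u)e^{-1-u}\big)+\delta+w\Big(\frac u2+\frac b{1+u}\Big)+O(w^2).$$
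Since $zU'(z)=T(z)$ and $\delta^2=O(w^{4/3})$, it follows that
$$U(w\rho\theta)=y(u)-\tfrac12y(u)^2+y(u)\delta+w\big(\tfrac12u\,y(u)+b\,t(u)\big)+O(w^{4/3}).$$
Together with $(w\rho)^m=e^{(\delta-1)u/w}$ and Proposition 10(b), this yields
$$A_m(\theta)=\frac{\iota}{\sqrt{1-y(u)}}\exp\Big(\frac{\Psi(u)-\Psi(\mu)}{w}+\frac{(\kappa(u)-\kappa)\delta}{w}+\frac{\kappa(u)^2}4+\frac{\kappa(u)}2-b\,t(u)+o(1)\Big).\tag{7}$$

**Step 3: $\Theta$ is uniformly bounded.** Sets of size at most one are cliques, so $\theta_B\ge\theta_m:=q^m(1+u)$. For $a>0$,
$$\sum_{x\ge1}(a/\sqrt x)^x\le\sup_{x>0}\,(2a/\sqrt x)^x\le e^{a^2}.$$
Lemma 7 and Proposition 11(a) therefore give $\Theta(F)\le Ce^{Cu^2}A_m(\theta_m)$. We consider three ranges of $u$, for small $p$.

- By Proposition 10(a), $w\log\Theta\le C+Cu-u^2/3$. This is negative for $u\ge L$ if $L$ is a large constant.
- For $u\le u_0$, we have $\theta_m\ge\theta_{\lfloor u_0/w\rfloor}$. Proposition 10(b) gives
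$$w\log\Theta\le T_s(z)-\Lambda+Cu_0-U\big((1+u_0)e^{-1-u_0}\big)+o(1).$$
As $u_0\to0$, the main term tends to $\Psi(0)-\Psi(\mu)<0$. Fix $u_0$ so that it is negative.
- For $u_0\le u\le L$, the first two terms of the exponent in (7) sum to at most $-(u-\mu)^2/(Cw)+C|u-\mu|w^{-1/3}$, which is at most $O(w^{1/3})$.

**Step 4: the limit.** Suppose $\lambda>1+\kappa$. Take any deterministic sequence of forests satisfying (5) for some real number $Z$. Let $B$ lie over $F$ and have fixed excess $x$. Then $B$ has $O_x(1)$ cliques of size at least three, so $\theta_B=q^m(1+u+bw)$ with $b\to\eta_1$.

Since $\lambda-\mu>1-y$, we have $\iota\to1$ in (7). The term $(\kappa(u)-\kappa)\delta/w$ is $O(w^{1/6})$. Proposition 11 gives $\mathbb E[R^s\mid B]\to e^{(2^s-1)\nu}$, with part (a) supplying uniform integrability. These limits hold for every sequence of such $B$, so they hold uniformly.

By Lemma 7, the sum of $w^{x}(|\mathrm{MEC}(B)|/M(F))^s$ over these $B$ tends to $(2^s\eta_2)^x/x!$. By Step 3, their contribution to $\Theta$ is at most $C(C/\sqrt x)^x$ for $x\ge1$, so we may sum the limits over $x$:
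$$\Theta(F)\to\frac1{\sqrt{1-y}}\exp\Big(-\frac{(1-t)^2Z^2}{2(1-y)}+\frac{\kappa^2}4+\frac\kappa2-t\eta_1+2^s\eta_2+(2^s-1)\nu\Big).$$
By (5) and the extended continuous mapping theorem, this convergence holds in distribution under $\Pr^*$. By Step 3, the expectations converge too. The Gaussian factor has mean $(1+(1-t)^2T_{s+2}(z)/(1-y))^{-1/2}$.

Insert this in (6) and use
$$\frac{\Lambda+\kappa\delta}{w}=\frac\Lambda p+\frac{\zeta\kappa}{p^{1/3}}-\Lambda-\frac\kappa6+o(1).$$
This gives the asserted formula with the constant (4).

If $1<\lambda<1+\kappa$, Steps 1–3 are unchanged, but now $\iota\to0$ in Step 4. Hence $\mathbb E^*\Theta\to0$. ∎

## 4 Expected Size and Fluctuations

*Proof of Theorem 1.* Since $1+\kappa_1<1.3$, part (b) is Theorem 2 with $s=1$. It holds along every admissible sequence, so part (a) follows for all $p$ below some constant $p_0>0$.

For $p_0\le p\le1/2$, it suffices to bound the expectation by a constant. Counting DAGs with a directed Hamiltonian path gives $a_N\ge p^{N-1}$. As $\rho$ is the radius of convergence of $\sum a_Nx^N$, we get $\rho\le1/p$.

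Every DAG on $[m]$ has a topological order. By Lemma 9(b) and Proposition 10(a), $\Pr(|K|=m)$ is thus at most $\rho^m$ times the probability that a $p$-random subgraph of the transitive tournament on $[m]$ is moral. That tournament contains $\lfloor m/3\rfloor^2$ edge-disjoint triangles, indexed by the cells of a Latin square. Each independently becomes a v-structure with probability $p^2q$. Using $|\mathrm{MEC}(B)|\le m!$ and Proposition 11(a), we obtain
$$\mathbb E\,|\mathrm{MEC}(G)|\le C\sum_m m!\,p_0^{-m}\,(1-p_0^2/2)^{\lfloor m/3\rfloor^2}<\infty.\qquad∎$$

*Proof of Theorem 3.* (a) The case $s=0$ of Theorem 2 shows $c_0=1$. Fix $a\in\mathbb R$ and take $s=a\sqrt p$. By Lemma 5, $\kappa_sp^{-1/3}=O(p^{1/6})$, and so
$$\log\mathbb E\,|\mathrm{MEC}(G)|^{s}=a\gamma/\sqrt p+a^2\sigma^2/2+o(1).$$
Convergence of moment generating functions gives the claim.

(b) For every real $s$, we have $p\log\mathbb E|\mathrm{MEC}(G)|^s\to\Lambda(s)$. The function $\Lambda$ is finite and differentiable on $\mathbb R$, so the Gärtner–Ellis theorem applies. ∎

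## 5 Discussion

In a sparse random DAG, the ambiguity comes almost entirely from choosing a root in each tree of the core. Triangles affect only the constant in Theorem 2. The term of order $p^{-1/3}$ comes from the Airy correction to $\rho$, that is, from the acyclicity constraint on the rest of the graph.

The formula in Theorem 1(b) stops being valid at $np=1+\kappa_1\approx1.265$. We have not determined the expectation at or below this threshold. It would also be interesting to find analogues of the core for mixed and cyclic graphs, the other two model classes considered by Jahn et al. [2025].

## References

- S. A. Andersson, D. Madigan and M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Ann. Statist.* 25:505–541, 1997.
- R. Arratia, L. Goldstein and L. Gordon. Two moments suffice for Poisson approximations: the Chen–Stein method. *Ann. Probab.* 17:9–25, 1989.
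- S. Dovgal, É. de Panafieu, D. Ralaivaosaona, V. Rasendrahasina and S. Wagner. The birth of the strong components. *Random Structures Algorithms* 64:170–266, 2024.
- P. Duchon, P. Flajolet, G. Louchard and G. Schaeffer. Boltzmann samplers for the random generation of combinatorial structures. *Combin. Probab. Comput.* 13:577–625, 2004.
- R. Engel and D. Schmid. Markov equivalence class sizes of affine preferential attachment graphs. arXiv:2612.04250, 2026.
- I. M. Gessel. Counting acyclic digraphs by sources and sinks. *Discrete Math.* 160:253–258, 1996.
- S. B. Gillispie and M. D. Perlman. The size distribution for Markov equivalence classes of acyclic digraph models. *Artificial Intelligence* 141:137–155, 2002.
- C. Greene and T. Zaslavsky. On the interpretation of Whitney numbers through arrangements of hyperplanes, zonotopes, non-Radon partitions, and orientations of graphs. *Trans. Amer. Math. Soc.* 280:97–126, 1983.
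- E. Jahn, F. Eberhardt and L. J. Schulman. Lower bounds on the size of Markov equivalence classes. *UAI*, 2025. arXiv:2506.20933.
- D. Katz, K. Shanmugam, C. Squires and C. Uhler. Size of interventional Markov equivalence classes in random DAG models. *AISTATS*, 2019.
- A. G. Konheim and B. Weiss. An occupancy discipline and applications. *SIAM J. Appl. Math.* 14:1266–1274, 1966.
- G. R. Morris, A. Feldstein and E. W. Bowen. The Phragmén–Lindelöf principle and a class of functional differential equations. In *Ordinary Differential Equations*, Academic Press, 1972.
- D. Ralaivaosaona, V. Rasendrahasina and S. Wagner. On the probability that a random digraph is acyclic. *AofA*, LIPIcs 159, 25:1–25:18, 2020.
- D. Schmid and A. Sly. On the number and size of Markov equivalence classes of random directed acyclic graphs. arXiv:2209.04395, 2022.
- J. Spencer. Enumerating graphs and Brownian motion. *Comm. Pure Appl. Math.* 50:291–294, 1997.
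- R. P. Stanley. Acyclic orientations of graphs. *Discrete Math.* 5:171–178, 1973.
- T. Verma and J. Pearl. Equivalence and synthesis of causal models. *Uncertainty in Artificial Intelligence 6*, 1991.

## A Proofs for the Core

*Proof of Lemma 7.* (a) We may assume that $B$ is connected, with $k$ vertices. Every equivalent DAG has a unique source, and by Lemma 6 every vertex occurs as that source. This gives the lower bound.

Colouring in topological order shows that the skeleton has chromatic polynomial $c\mapsto\prod_v(c-|\mathrm{Pa}(v)|)$. The absolute value of its linear coefficient counts the acyclic orientations whose only source is a prescribed vertex [Greene and Zaslavsky, 1983]. This number is the product of $1+|X(v)|$ over the non-sources, which is at most $2^{x(B)}$.

If $x(B)=1$, the skeleton has exactly one cycle, a triangle. Choose a source, orient the edge of the triangle opposite to it either way, and orient all other edges away from it. This gives $2k$ moral orientations.

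(b) Let $d\ge2$ be the largest in-degree. A clique of size $d+1$ contains at most $d$ forest edges. So $x\ge\binom d2$, and hence $d\le2\sqrt x$. Record the pair $(v,i)$ whenever $X(v)$ contains the $i$-th smallest element of $\mathrm{Pa}(\pi(v))$. These $x$ pairs determine $B$ from the roots downwards. There are at most $\binom{\lfloor2\sqrt x\rfloor m}{x}\le(2em/\sqrt x)^x$ choices.

(c) If $B$ is not plain, two of the recorded pairs belong to the same tree. This leaves $O_x(m^{x-2}\sum k_i^2)$ choices. A plain $B$ is obtained by choosing $x$ vertices of depth at least two in distinct trees and adding an edge to each from its grandparent. Dropping the requirement of distinct trees changes the number of ordered choices by $O_x(m^{x-2}\sum k_i^2)$. ∎

*Proof of Proposition 10.* Let $\psi(x)=\prod_{j\ge2}(1-x/\rho_j)$. For $0\le\theta<1$, each factor
$$\frac{1-\theta x/\rho_j}{1-x/\rho_j}=\theta+\frac{1-\theta}{1-x/\rho_j}$$
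has non-negative coefficients. Let $Y_\theta$ be a random variable whose probability generating function is proportional to $\psi(\theta\rho x)/\psi(\rho x)$. Splitting off the factor $j=1$ in (1) gives
$$\rho^Na_N(\theta)=\frac{\phi(\theta\rho)}{\psi(\rho)}\Big(\Pr(Y_\theta\le N)+\frac\theta{1-\theta}\Pr(Y_\theta=N)\Big).\tag{8}$$
In particular $\rho^Na_N$ is non-decreasing in $N$. Since $a_N(\theta)\le a_N$, this proves (a).

Part (b) follows from (8) and two estimates. The first holds uniformly for $z$ in a compact subset of $(0,1/e)$:
$$\phi(z/w)=\frac{1+o(1)}{\sqrt{1-T(z)}}\exp\Big(-\Big(\frac1w+\frac12\Big)U(z)\Big).\tag{9}$$
The second holds for $\theta=0$, and uniformly for $\theta$ in a compact subset of $(0,1)$:
$$pY_\theta-\big(1-T(\theta/e)\big)\to0\quad\text{in probability}.\tag{10}$$

**Proof of (9).** This saddle-point argument follows the approach of Ralaivaosaona et al. [2020]. Put $\varepsilon=-\log q$ and $\hat z=z\varepsilon/(w\sqrt q)=z(1+O(w^2))$. Let $\hat y=T(\hat z)$. Write $e^{-\varepsilon k^2/2}$ as a Gaussian Fourier integral, sum over $k$, and shift the contour by $-i\hat y$:
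$$\phi(z/w)=\int_{\mathbb R}e^{-(v^2/2+\hat ze^{iv})/\varepsilon}\frac{dv}{\sqrt{2\pi\varepsilon}}=e^{-U(\hat z)/\varepsilon}\int_{\mathbb R}e^{-(v^2/2+\hat y(e^{iv}-1-iv))/\varepsilon}\frac{dv}{\sqrt{2\pi\varepsilon}}.$$
The last integrand has modulus at most $e^{-(1-\hat y)v^2/(2\varepsilon)}$. After rescaling $v$ by $\sqrt\varepsilon$, dominated convergence shows that the integral is $(1+o(1))(1-\hat y)^{-1/2}$. Now use $1/\varepsilon=1/w+1/2+O(w)$.

**Proof of (10).** Since $\phi'(x)=-\phi(qx)$, for $0<x<\rho$ we have
$$\mathcal L(x):=\sum_{j\ge1}\frac x{\rho_j-x}=\frac{x\phi(qx)}{\phi(x)}=x\exp\Big(\int_{qx}^x\mathcal L(v)\frac{dv}v\Big)\ge x\,e^{p\mathcal L(qx)}.\tag{11}$$
The variable $Y_0$ is a sum of independent geometric variables with means $\rho/(\rho_j-\rho)$, for $j\ge2$. By Lemma 4, $\rho_2-\rho=\Theta(p^{2/3}\rho)$.

Take $x=(1-p^{5/6})\rho$. Comparing the sums term by term gives
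$$\mathcal L(qx)=(1-o(1))\mathcal L(x),\qquad \mathcal L(x)=(1-o(1))\,\mathbb EY_0+O(p^{-5/6}).$$
By (11), $l=p\mathcal L(x)$ satisfies $l\ge\exp((1-o(1))l-1+o(1))$. Thus $l$ is bounded, and since $e^{l-1}>l$ for $l\ne1$, we get $l\to1$. Therefore $p\,\mathbb EY_0\to1$, and
$$\operatorname{Var}Y_0=\sum_{j\ge2}\frac{\rho\rho_j}{(\rho_j-\rho)^2}\le\frac{\rho_2}{\rho_2-\rho}\,\mathbb EY_0=O(p^{-5/3}).$$

In distribution, $Y_0$ is the sum of $Y_\theta$ and an independent variable with generating function proportional to $1/\psi(\theta\rho x)$. Hence $\operatorname{Var}Y_\theta\le\operatorname{Var}Y_0$ and
$$\mathbb EY_\theta=\mathbb EY_0-\mathcal L(\theta\rho)+\theta/(1-\theta).$$
By (9) and (11), $w\mathcal L(z/w)=ze^{T(z)}+o(1)=T(z)+o(1)$. Taking $z=w\rho\theta$ gives $p\,\mathbb EY_\theta=1-T(\theta/e)+o(1)$. Chebyshev's inequality proves (10). ∎

## B Proofs for the Graph Outside the Core

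We prove Proposition 11. Throughout, condition on a core $B$ with vertex set $K$ of size $m$. Write $\theta=\theta_B$, $H=G-K$ and $N=n-m$. If $N=0$, then $R=1$, so assume $N\ge1$.

### B.1 Exploring the Graph

We use a one-vertex-at-a-time version of the tower decomposition employed by Schmid and Sly [2022] and Jahn et al. [2025]. It leads to a random walk weighted by its area, as in the breadth-first enumeration of connected graphs [Spencer, 1997].

List the vertices of $H$ as $v_1,\dots,v_N$ as follows, breaking ties by label. Start with the sources of $H$. At step $j$, append the vertices whose parents in $H$ lie in $\{v_1,\dots,v_j\}$ and include $v_j$. Call these the *offspring* of $v_j$. For such a vertex $v$, put $\pi(v)=v_j$ and $X(v)=\mathrm{Pa}(v)\setminus\{v_j\}$.

Let $\xi_0$ be the number of sources and $\xi_j$ the number of offspring of $v_j$. Put $S_j=\xi_0+\dots+\xi_j$ and $Q_j=S_j-j$. By acyclicity,
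$$Q_j\ge1\ \text{ for }j<N,\qquad Q_N=0.\tag{12}$$

The *schedule* $\mathcal S$ is the sequence consisting of the source set and the offspring sets. Any ordered partition of $V(H)$ satisfying (12), with empty parts allowed, is a schedule. The graphs with that schedule are obtained by freely choosing a non-clique parent set in $K$ for each source, and a set $X(v)\subseteq K\cup\{v_1,\dots,v_{j-1}\}$ for each offspring $v$ of $v_j$. This has two consequences.

1. Given $\mathcal S$, all these choices are independent. Each $X(v)$ is a $p$-random subset of a set of size $m+j-1$. The parent set of a source of $H$ is a $p$-random subset of $K$ conditioned not to be a clique.
2. On sequences satisfying (12), the law of $(\xi_j)$ is proportional to $\prod_j\omega_j^{\xi_j}/\xi_j!$, where $\omega_0=1-\theta$ and $\omega_j=pq^{-j}$ for $j\ge1$.

For $Q\ge0$ and $\ell\ge0$, define
$$V_\ell(Q)=\sum\frac{q^{\text{area}}}{k_1!\cdots k_\ell!}.$$
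The sum is over walks from $Q$ with increments $k_i-1\ge-1$ that first reach $0$ at step $\ell$. The area is the sum of all positions of the walk, and it equals $\binom{\ell+1}2-\sum_iik_i$.

Let $\mathcal F_j$ be generated by $\xi_0,\dots,\xi_j$. Given $\mathcal F_j$, with $Q_j=Q$ and $\ell=N-j\ge1$, the law of $\xi_{j+1}$ is therefore
$$P_{\ell,Q}(k)\ \propto\ V_{\ell-1}(Q-1+k)/k!.$$

**Lemma 12.** *For $\ell,Q,k\ge1$ and $0\le j<N$,*
$$V_\ell(Q)\le QV_\ell(1),\qquad \mathbb E[\xi_{j+1}\mid\mathcal F_j]\le1+\frac1{Q_j},\qquad \Pr(\xi_{j+1}=k\mid\mathcal F_j)\le\frac{q^{k(k-1)/4}}{(k-1)!}.$$

*Proof.* Put $\tau=\sqrt q$. For $1\le Q\le\ell$, let $E_\ell(Q)$ be the mean of $P_{\ell,Q}$. The recursion $V_\ell(Q)=q^Q\sum_kV_{\ell-1}(Q-1+k)/k!$ gives
$$V_\ell(Q+1)=qE_\ell(Q)V_\ell(Q).$$
We show by induction on $\ell$ that $E_\ell(Q)\le\tau^{Q-1}(1+1/Q)$. Since $V_\ell(Q)=0$ for $Q>\ell$, this implies
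$$V_\ell(Q+1)\le\tau^{Q+1}(1+1/Q)V_\ell(Q)\quad\text{for all }Q\ge1,$$
and the first two claims follow.

For $\ell=1$ the mean is zero. For $\ell\ge2$ and $Q-1+k\ge1$, the induction hypothesis gives
$$P_{\ell,Q}(k+1)\le\frac{\tau^{Q+k}}{k+1}\cdot\frac{Q+k}{Q+k-1}\,P_{\ell,Q}(k).\tag{13}$$
So $P_{\ell,Q}$ has a non-increasing density with respect to the law proportional to $(Q-1+k)\tau^{Qk}/k!$. Its mean is thus at most the mean of that law:
$$E_\ell(Q)\le\tau^Q\Big(1+\frac1{Q-1+\tau^Q}\Big)\le\tau^{Q-1}\Big(1+\frac1Q\Big).$$
The last step uses $Q-1+\tau^Q\ge Q\tau$. This completes the induction.

For $k\ge1$, (13) gives $P_{\ell,Q}(k+1)\le(\tau^k/k)P_{\ell,Q}(k)$. Iterating from $P_{\ell,Q}(1)\le1$ proves the third claim. ∎

We also need a bound on in-degrees. Put $i=m+j-1$. Given $\mathcal S$, the number $|\mathrm{Pa}(v_j)|$ is stochastically dominated by
$$\Delta_i=\min\big(i,\,2+\mathrm{Bin}(i,p)\big).\tag{14}$$
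This is immediate if $v_j$ is not a source of $H$. For a source, order the non-adjacent pairs of $B$, and condition on which pair is the first to lie in $\mathrm{Pa}(v_j)$. The other parents then form a $p$-random set conditioned on a decreasing event, and Harris's inequality applies.

### B.2 Proof of Proposition 11(a)

Call a non-source $v$ of $H$ *shielded* if $\emptyset\ne X(v)\subseteq\mathrm{Pa}(\pi(v))$. Let $\Gamma$ be a chain component with $P_\Gamma\ne\emptyset$, and let $v$ be a non-source of $G[\Gamma]$. By Lemma 6, all other parents of $v$ are parents of its last parent in $G[\Gamma]$. So that last parent is $\pi(v)$, and $v$ is shielded.

The number of acyclic orientations of a graph is the absolute value of its chromatic polynomial at $-1$ [Stanley, 1973]. For the skeleton of $G[\Gamma]$, this is $\prod_{v\in\Gamma}(1+|\mathrm{Pa}(v)\cap\Gamma|)$. Since $P_\Gamma\ne\emptyset$, Lemma 9(a) gives
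$$R\le\prod_{v\text{ shielded}}(1+|X(v)|).$$

We may assume that $r$ is a positive integer. Let $\Pi_j$ be the product of $(1+|X(v)|)^{2r}$ over the shielded offspring of $v_j$. Given $\mathcal S$ and $|\mathrm{Pa}(v_j)|=d$, its mean is $(1+h_i(d))^{\xi_j}$, where $i=m+j-1$ and
$$h_i(d)=q^{i-d}\,\mathbb E\big[(1+\mathrm{Bin}(d,p))^{2r}-1\big]\le Cq^{i-d}\,pd\,(1+pi)^{2r}.\tag{15}$$
The function $h_i$ is increasing.

Given $\mathcal S$, the variables $\Pi_j$ for which $v_j$ has even depth in the forest defined by $\pi$ are independent. The same holds for odd depth. Cauchy–Schwarz, $\Pi_j\ge1$ and (14) give
$$\mathbb E[R^r\mid\mathcal S]\le\prod_j\mathbb E[\Pi_j\mid\mathcal S]^{1/2}\le\prod_j\mathbb E_{\Delta_i}\big[(1+h_i(\Delta_i))^{\xi_j}\big].$$
Integrating out $\xi_N,\dots,\xi_1$ in turn with Lemma 12, we obtain
$$\mathbb E[R^r\mid B]\le\prod_{i\ge1}\big(1+\mathbb E\,\chi(h_i(\Delta_i))\big),\qquad \chi(h)=\sum_{k\ge1}\frac{q^{k(k-1)/4}}{(k-1)!}\big((1+h)^k-1\big).$$

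From $(1+h)^k-1\le kh(1+h)^{k-1}$ we get two bounds:
$$\chi(h)\le h(2+h)e^{1+h},\qquad \chi(h)\le2eh\exp\big(\log^2(1+h)/p\big).\tag{16}$$
The second uses $-p(k-1)^2/4+(k-1)\log(1+h)\le\log^2(1+h)/p$. It remains to show that $\sum_i\mathbb E\chi(h_i(\Delta_i))=O(1)$.

*The event $\Delta_i\le3i/4$.* Here $h_i(\Delta_i)$ is bounded, by (15). So the first bound in (16) gives a total contribution of at most
$$C\sum_ip\,q^{i/4}(2+pi)^{2r+1}=O(1).$$

*The event $\Delta_i>3i/4$.* As $p\le1/2$, Hoeffding's inequality bounds its probability by $Ce^{-i/8}$. We always have $h_i\le C(1+pi)^{2r+1}$. If $pi$ exceeds a large constant, the second bound in (16) gives $\log\chi\le C\log^2(pi)/p\le i/16$. Otherwise the first gives $\chi\le C$. The total contribution is at most $C\sum_ie^{-i/16}=O(1)$. ∎

### B.3 Proof of Proposition 11(b)

Write $t=t(\mu)$ and $y=y(\mu)$. Then $\theta\to ye^{1-y}$ and $pN\to\lambda-\mu>1-y$. Define
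$$g(x)=\begin{cases}e^{x+y-1}-y,&0\le x\le1-y,\\ x,&x\ge1-y.\end{cases}$$

**Lemma 13.** *We have $pS_{\lfloor x/p\rfloor}\to g(x)$ in probability, uniformly on compact subsets of $[0,\lambda-\mu)$.*

*Proof.* Let $W_j=\omega_0+\dots+\omega_j=q^{-j}-\theta$, and let $J\ge0$ minimize $W_j/(j+1)$. The limiting function $(e^x-ye^{1-y})/x$ tends to infinity at both ends of $(0,\infty)$ and has its unique minimum at $1-y$. Hence $pJ\to1-y$, and eventually $1\le J<N$.

Under a reference law $\mathsf P$, let $\xi_0,\dots,\xi_J$ be independent Poisson variables with means $\omega_j/\omega_J$. Since $\sum_{j\le N}\xi_j=N$, dividing all weights by $\omega_J$ does not change the true law. The true law of $(\xi_0,\dots,\xi_J)$ therefore has $\mathsf P$-density proportional to
$$\mathbf 1\{Q_0,\dots,Q_J\ge1\}\,V_{N-J}(Q_J).$$

Under $\mathsf P$, the variable $S_J$ is Poisson with mean $W_J/\omega_J=(1+o(1))J$. So $\mathsf P(Q_J=1)=e^{-o(1/p)}$. Given $Q_J=1$, the $\xi_j$ are the counts of $J+1$ independent samples with distribution function $W_j/W_J\ge(j+1)/(J+1)$.

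These samples are stochastically smaller than uniform ones on $\{0,\dots,J\}$. For uniform samples, the event $Q_0,\dots,Q_J\ge1$ says that they form a parking function. This has probability $(J+2)^J/(J+1)^{J+1}\ge1/(J+1)$ [Konheim and Weiss, 1966].

Thus the normalizing constant of the density is at least $e^{-o(1/p)}V_{N-J}(1)$. By Lemma 12, the density is at most $e^{o(1/p)}S_J$.

For $j\le J$, the $\mathsf P$-mean of $pS_j$ is $g(pj)+o(1)$. A deviation of fixed size has $\mathsf P$-probability $e^{-\Omega(1/p)}$. By Cauchy–Schwarz, its true probability tends to zero. This proves convergence up to time $J$, and in particular $pQ_J\to0$ in probability.

For $j\ge J$, Lemma 12 gives
$$\mathbb E[Q_{j+1}^2-Q_j^2\mid\mathcal F_j]=2Q_j\,\mathbb E[\xi_{j+1}-1\mid\mathcal F_j]+\mathbb E[(\xi_{j+1}-1)^2\mid\mathcal F_j]\le C.$$
So $\mathbb E[Q_j^2\mid\mathcal F_J]\le Q_J^2+Cj$, and $pQ_j\to0$ in probability for $J\le j=O(1/p)$. Uniformity follows because $S_j$ is monotone and $g$ is continuous. ∎

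Let $\xi_j'$ be the number of vertices $v$ with $\pi(\pi(v))=v_j$. The offspring of $v_j$ are the $v_{j'}$ with $S_{j-1}<j'\le S_j$, and these indices exceed $j$. Lemma 12 therefore gives $\mathbb E\xi_j'\le2\,\mathbb E\xi_j\le4$ and $\mathbb E\xi_j^2\le C$.

Call two distinct non-sources $v,v'$ *linked* if $\pi(v)=\pi(v')$, or if one is an offspring of the other.

**Step 1: the chain components.** Let $\mathcal E$ be the event that every shielded vertex has $|X(v)|=1$ and no two shielded vertices are linked. Given $\mathcal S$ and $|\mathrm{Pa}(v_j)|=d$, each of the following has probability at most $2q^{i-d}(pd)^2$, where $i=m+j-1$:

- a given offspring $v$ of $v_j$ is shielded with $|X(v)|\ge2$;
- two given offspring are both shielded, with sets $X$ of size one;
- a given offspring and a given one of its own offspring are both shielded, with sets $X$ of size one.

By (14) and the moment bounds above,
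$$\Pr(\mathcal E^c)\le Cp^2\sum_i\mathbb E\big[q^{i-\Delta_i}\Delta_i^2\big]\le Cp^2\sum_iq^{i/2}(1+pi)^2=O(p).$$

If neither $v$ nor $\pi(v)$ is a source of $H$, let $I_v$ indicate that $X(\pi(v))=\emptyset$ and $X(v)=\{\pi(\pi(v))\}$. Otherwise put $I_v=0$.

A chain component outside the core with three or more vertices contains two linked shielded vertices. So on $\mathcal E$, each nontrivial one has the form $\{\pi(v),v\}$, where $\mathrm{Pa}(\pi(v))=X(v)$ has size one. Sources of $H$ have at least two parents, so this means $I_v=1$.

Conversely, if $I_v=1$, reversing $\pi(v)\to v$ preserves acyclicity and the v-structures. So $\pi(v)$ and $v$ lie in the same chain component. Consequently $\log_2R=\sum_vI_v$ on $\mathcal E$.

**Step 2: Poisson approximation.** Given $\mathcal S$, each $I_v$ is independent of the family of all other $I_{v'}$ with $v'$ not linked to $v$. Put $\nu_{\mathcal S}=\sum_v\mathbb E[I_v\mid\mathcal S]$. By Arratia et al. [1989, Theorem 1], the conditional total variation distance between $\sum I_v$ and $\mathrm{Poisson}(\nu_{\mathcal S})$ is at most
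$$\sum_v(\mathbb EI_v)^2+\sum_{(v,v')\text{ linked}}\big(\mathbb EI_v\,\mathbb EI_{v'}+\mathbb E[I_vI_{v'}]\big)\le Cp^2\sum_jq^{j}(\xi_j^2+\xi_j'),$$
where the expectations are conditional on $\mathcal S$. The right side has mean $O(p)$.

**Step 3: the mean.** If $\pi(v)=v_{j'}$ and $\pi(v_{j'})=v_j$, then
$$\mathbb E[I_v\mid\mathcal S]=p\,q^{2m+j+j'-3},\qquad S_{j-1}<j'\le S_j .$$
Moreover $\xi_1'+\dots+\xi_j'=S_{S_j}-S_{S_0}$.

Fix $L$ with $1-y<L<\lambda-\mu$. By Lemma 13, the part of $\nu_{\mathcal S}$ with $j\le L/p$ converges in probability to
$$e^{-2\mu}\int_0^Le^{-x-g(x)}\,d(g\circ g)(x)=t^2(1-y)+\tfrac12\big(t^2-e^{-2(\mu+L)}\big).$$
Here we used $(g\circ g)'(x)=e^{x+g(x)+2y-2}$ for $x<1-y$, and $e^{y-1-\mu}=t$.

The remaining part has expectation at most $Cp\sum_{L/p<j\le N}q^j$. Its limit is $C(e^{-L}-e^{-(\lambda-\mu)})$, which vanishes as $L\to\lambda-\mu$. Hence $\nu_{\mathcal S}\to\nu$ in probability, with $\nu$ as in (3). Together with Steps 1 and 2, this proves Proposition 11(b). ∎
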